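\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\fn}{\mathcal{F}_n}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{\bf One subsample for many losses: near-optimal multi-resolution
subsampling for linear classification in fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

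\begin{document}
\maketitle

\begin{abstract}
Subsampling methods that combine selected points with summaries of the full
data are usually tied to one loss function. We construct a weighted subsample
for linear classification that is collected in one scan of $n$ records, uses
the pilot only through a direction, and can be fitted afterwards with a convex
Lipschitz loss of the user's choice. Let the number $p$ of covariates be fixed,
let the expected subsample size be $O(r)$, and let the target slope lie within
$O(\eps)$ of the pilot line, where $1/r\le\eps\le1$. Under moment and curvature
conditions, a loss whose derivative has smoothness $s$ is fitted with error
$O_P\{n^{-1/2}+r^{-1/2}(\eps^{p-1}/r)^{s/p}\}$. Under the model assumptions of
Chen, Dette and Yu, with a pilot of size $r$, the second term is
$r^{-3/2-1/p}$, against $r^{-1}$ for subsampled one-step estimation, and the
full-sample normal limit holds once $r\gg n^{p/(3p+2)}$. A slightly modified
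estimator has a studentized normal limit for smaller $r$ too. The hinge and
distance weighted discrimination losses are covered under a density bound on
the margin. Finally, no summary of $r$ bits formed without knowledge of the
loss can improve the order of the second term in the worst case. Our subsample
needs $O(r\log r)$ bits.
\end{abstract}

\section{Introduction}\label{sec:intro}

Logistic regression, the support vector machine and distance weighted
discrimination (DWD) all obtain a linear classifier by minimizing a convex
loss. On a small dataset one can fit several of them and compare the results.
When a dataset of $n$ records can be read only once, one must decide during the
scan what to keep. This decision limits which classifiers can be fitted later,
and how accurately.

Two lines of work are relevant. The statistical line starts from a given loss.
Nonuniform sampling \citep{FH14,WZM18} and stratification \citep{WWH26} reduce
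the asymptotic variance of an estimator based on $r$ selected points. Further
gains come from moments of the full data \citep{SWW23}. The multi-resolution
optimal subsampling (MROSS) of \citet{CDY24} uses a pilot sample of size $r_0$
to divide the data into three regions. It replaces two of them by centroids,
and in the third it calibrates a subsample to summary statistics. Their main
result, Theorem~3, is a normal limit whose variance is $r^{-1}$ times a
weighted second moment of a regression residual. For the summary they
recommend, that residual is of first order in the pilot error, which points to
an error of order $(rr_0)^{-1/2}$. \citet{SW24} prove the rate
$n^{-1/2}+r^{-1}$ for a subsampled one-step estimator, assuming Lipschitz third
derivatives, and obtain the full-sample limit when $r\gg n^{1/2}$. If the
parameter is updated during the scan, stochastic approximation is efficient for
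smooth losses with very little memory \citep{PJ92,FGKS15}. In each case the
gain is specific to the loss used during the scan.

The geometric line approximates many integrals with one weighted point set.
Random rules that are exact for polynomials on small cells appear in
\citet{Haber69}, and a related construction in \citet{BL88}. Sharp bounds are
known for half-spaces \citep{Mat95} and truncated powers \citep{Siegel23}.
\citet{ABLMW20} and \citet{LLW23} study the memory needed to evaluate hinge and
related objectives at a given parameter. With $p$ covariates, these methods
improve the exponent $1/2$ by an amount of order $1/p$, and they make no use of
a pilot. It is therefore natural to ask how much a pilot and a scan can achieve
together when the loss is left open.

\textbf{Our contribution:} We answer this question in fixed dimension, up to
one logarithmic factor in the size of the summary. We use cells that are thin
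along the pilot direction and long in the other directions. In each cell we
keep a weighted subsample that reproduces the count, the centroid and a few
further moments exactly. Suppose the target slope is within $O(\eps)$ of the
pilot line, $1/r\le\eps\le1$, and the derivative of the loss has smoothness
$s$. Under the moment, curvature and smoothness conditions of
Section~\ref{sec:setup}, minimizing the weighted loss gives an error of order
\begin{equation}\label{eq:rate}
 n^{-1/2}+r^{-1/2}\big(\eps^{p-1}/r\big)^{s/p}.
\end{equation}
This strengthens Theorem~3 of \citet{CDY24} in three ways.

Firstly, their model assumptions give $s=2$, and their conditions on the
threshold and the tail regions are not needed. For $r_0=r$ the second term in
\eqref{eq:rate} is $r^{-3/2-1/p}$, and the full-sample limit holds once
$r\gg n^{p/(3p+2)}$. For smaller $r$ we obtain a studentized normal limit, at
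the cost of an arbitrarily slowly growing factor and a small Poisson component
in the weights (Theorems~\ref{thm:rate} and~\ref{thm:clt}). Secondly, the scan
does not involve the loss. Under a density bound on the margin the results
cover the hinge loss, and a bound with $s=1/2$ and logarithmic factors holds
for all admissible losses at once (Theorem~\ref{thm:uniform}). Thirdly, the
second term in \eqref{eq:rate} is a worst-case lower bound for every summary of
$r$ bits formed without the loss, whatever its form or computational cost
(Theorem~\ref{thm:lower}).

The sampling step is the flight phase of the cube method \citep{DT04} in the
sequential form of \citet{CT06}. For $\eps=1$, the exponent $1/2+s/p$ is
familiar from the geometric work above. To our knowledge, the dependence on the
pilot, the limit theory at this rate and the lower bound are new. The
difficulty in the lower bound is that a user can choose only the loss. The user
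cannot query a parameter value or append data.

\section{Problem setups}\label{sec:setup}

\subsection{Linear classification}

Let $\fn=\{(X_i,Y_i)\}_{i=1}^n$ consist of independent copies of $(X,Y)$, where
$Y\in\{-1,1\}$, $X=(1,X_-^\T)^\T\in\R^d$ and $p=d-1\ge1$. Write
$Z=YX=(Y,W^\T)^\T$, so that $\|Z\|\ge1$. Let $P$ be the law of $Z$, let $P_n$
be its empirical law, and write $Pf=\E f(Z)$. A parameter
$\theta=(\alpha,\beta^\T)^\T$ has intercept $\alpha$ and slope $\beta$.

A \emph{loss} is a convex, nonincreasing, Lipschitz function $\phi$ with
$\inf\phi=0$ and $\dot\phi(0)<0$, where $\dot\phi$ is the right derivative. The
risk and the score are
\[
 R(\theta)=\E\phi(Z^\T\theta),\qquad
 \psi_\theta(z)=\dot\phi(z^\T\theta)z,\qquad \Psi(\theta)=P\psi_\theta .
\]
The target $\theta_t=(\alpha_t,\beta_t^\T)^\T$ minimizes $R$ and depends on
both $P$ and $\phi$. The full-sample estimator $\hat\theta$ minimizes
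$\sum_i\phi(Z_i^\T\theta)$. No model for $\pr(Y=1\mid X)$ is assumed.

\subsection{Regularity conditions}

Fix an integer $m\ge1$, the order of the moments to be preserved, and put
\[
 q=1+3m/2,\qquad \Pi(z)=\|z\|^q .
\]
Let $s\in\{1/2,1,3/2,\ldots,m\}$ and $L\ge1$, and let $u\in\R^p$ be a unit
vector, called the pilot direction.

\begin{assumption}\label{c:mom}
$\E\|Z\|^q\le L$ and $|\dot\phi|\le L$.
\end{assumption}

\begin{assumption}\label{c:curv}
$\|\theta_t\|\le L$, $\Psi(\theta_t)=0$, and
$v^\T\Psi(\theta_t+v)\ge\|v\|^2/L$ for $\|v\|\le1/L$.
\end{assumption}

\begin{assumption}\label{c:smooth}
If $s\ge1$, then $\dot\phi$ is $L$-Lipschitz. In addition:

(a) If $s$ is an integer, there are polynomials $Q_\tau$, $\tau\in\R$, of
degree less than $s$ and a function $G\ge0$ with $P(G^2\Pi)\le L$ such that,
almost surely,
\[
 |\dot\phi(Z^\T\theta_t)-Q_\tau(Z^\T\theta_t)|\le G(Z)|Z^\T\theta_t-\tau|^s
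 \quad\text{for all }\tau.
\]

(b) If $s=l+1/2$ for an integer $l$, then $\dot\phi$ is an $l$-fold primitive
of a right-continuous function with total variation at most $L$. Moreover,
$\E\{\Pi(Z)\I(Z^\T\theta\in I)\}\le L|I|$ for all intervals $I$ and all
$\|\theta-\theta_t\|\le1/L$.
\end{assumption}

\begin{assumption}\label{c:align}
$\|\beta_t-(u^\T\beta_t)u\|\le L\eps$.
\end{assumption}

\begin{assumption}\label{c:clt}
$\Psi$ is differentiable at $\theta_t$ with Jacobian $H$, and
$\Sigma=P(\psi_{\theta_t}\psi_{\theta_t}^\T)$ is positive definite.
\end{assumption}

Condition~\ref{c:mom} asks for four moments when $m=2$ and for $5/2$ moments
when $m=1$. Condition~\ref{c:curv} makes $\theta_t$ the unique minimizer, and
it implies $v^\T Hv\ge\|v\|^2/L$ when $H$ exists.
Condition~\ref{c:smooth}(a) holds with constant $G$ if $\dot\phi$ has a bounded
$s$th derivative, so the logistic loss allows $s=m$. In
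Condition~\ref{c:smooth}(b), every loss meets the variation requirement with
$s=1/2$, including the hinge loss. The DWD loss has
$\dot\phi(t)=-\max(t,\gamma)^{-2}$ and meets it with $s=3/2$.
Condition~\ref{c:align} is automatic for $\eps=1$, in which case no pilot is
needed. Condition~\ref{c:clt} is used only for limit distributions.

\begin{prop}\label{prop:source}
Suppose Conditions 1--3 of \citet{CDY24} hold and $\E\|X\|^4<\infty$. Then
Conditions~\ref{c:mom}--\ref{c:smooth} and~\ref{c:clt} hold with $m=s=2$ and
some $L$. If a pilot estimator has error $O_P(r_0^{-1/2})$ and its slope is a
multiple of $u$, then $\|\beta_t-(u^\T\beta_t)u\|=O_P(r_0^{-1/2})$.
\end{prop}

One pilot direction can be accurate for many losses, as the following argument
of \citet{LD89} shows.

\begin{example}
Suppose $\E(X_-\mid Y,u_*^\T X_-)=b_0+b_1u_*^\T X_-$ for fixed vectors
$u_*,b_0,b_1$. This holds for single-index models with elliptical covariates,
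and for two Gaussian classes with a common covariance. Jensen's inequality
gives $R(\alpha,\beta)\ge R(\alpha+\beta^\T b_0,(\beta^\T b_1)u_*)$. Thus
$\beta_t$ is a multiple of $u_*$ for every loss satisfying
Condition~\ref{c:curv}. A $\sqrt{r_0}$-consistent pilot for one such loss with
nonzero slope therefore gives the alignment $O_P(r_0^{-1/2})$ for each of them.
\end{example}

\section{Multi-resolution subsampling with aligned cells}\label{sec:method}

In this section we construct the partition and the subsample, and then bound
the error in the score. The design depends on positive integers $k,J,r$ and on
$\eps$. Throughout, $J$ divides $n$ and
\begin{equation}\label{eq:design}
 Jk\le r\le n,\qquad 1/k\le\eps\le1,\qquad \delta=(\eps^{p-1}/k)^{1/p}.
\end{equation}
Note that $1/k\le\delta\le\eps$. The direction $u$ is treated as fixed, except
in Theorem~\ref{thm:clt}. Unless stated otherwise, $C$ denotes a constant that
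depends only on $L,m,d$.

\subsection{Partitioning along the pilot direction}\label{sec:cells}

Complete $u_1=u$ to an orthonormal basis $u_1,\ldots,u_p$, and set
\[
 N_1=\lceil1/\delta\rceil,\qquad N_2=\cdots=N_p=\lceil\eps/\delta\rceil,\qquad
 T(t)=\int_0^t(1+|x|)^{-3/2}dx .
\]
For each $j$, cut the range $(-2,2)$ of $T$ into $N_j$ equal intervals. The
\emph{cell} of $z=(y,x^\T)^\T$ is determined by $y$ and by the intervals that
contain $T(u_1^\T x),\ldots,T(u_p^\T x)$. There are at most $2^dk$ cells. Near
the origin a cell has width of order $\delta$ along $u$ and of order
$\delta/\eps$ in the other directions. By Condition~\ref{c:align}, each of
these widths changes the margin $z^\T\theta_t$ by $O(\delta)$ only. We call a
function a \emph{cellwise polynomial} if on each cell its components are
polynomials in $x$ of degree at most $m$.

\subsection{A subsample that carries the summary statistics}\label{sec:weights}

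Let $g(z)\in\R^{d_g}$ list all monomials in $x$ of degree at most $m$, together
with $\Pi(z)$. Suppose that $d_g+1$ points $z_i$ carry a vector $\omega$ of
positive weights. By a fixed measurable rule choose $v\ne0$ with
$\sum_iv_ig(z_i)=0$. Since $g$ contains the constant $1$, the vector $v$ has
entries of both signs. Let $t_\pm$ be the largest $t$ with $\omega\pm tv\ge0$.
A \emph{reduction} replaces $\omega$ by
\begin{equation}\label{eq:reduce}
 \omega+t_+v\ \text{ with probability }\frac{t_-}{t_++t_-},
 \qquad \omega-t_-v\ \text{ otherwise},
\end{equation}
and discards the points whose weight is now zero. At least one point is
discarded. The sum $\sum_i\omega_ig(z_i)$ and the expected weights are
unchanged.

Split the file into $J$ consecutive blocks of equal length and treat the blocks
separately. A record with $\Pi(Z_i)>n/r$ is kept with weight one. Within a
block, the other records of each cell are grouped in order of arrival into
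\emph{strata}. A stratum is closed as soon as its total of $\Pi$ exceeds $n/r$.
Each record enters its stratum with weight one, and a reduction is made
whenever the stratum holds $d_g+1$ points. Let $\omega_i$ be the final weight
of record $i$, with $\omega_i=0$ if it was discarded.

For studentization we also draw a uniform Poisson subsample. Let the $\xi_i$ be
independent of each other and of everything else, equal to $n/r$ with
probability $r/n$ and to zero otherwise. For $\lambda\in[0,1]$ put
\begin{equation}\label{eq:weights}
 w_i=(1-\lambda)\omega_i+\lambda\xi_i,\qquad
 \tilde Pf=\frac1n\sum_{i=1}^nw_if(Z_i).
\end{equation}

\begin{lemma}[Size and variance]\label{lem:var}
If $\E\Pi(Z)\le L$, the expected number of stored records is at most
$\{d_g(L+2^d)+1\}r$. If $P\|f\|^2<\infty$, then $\E\tilde Pf=Pf$, and for every
cellwise polynomial $f^\circ$,
\begin{equation}\label{eq:var}
 \E\|\tilde Pf-Pf\|^2\le\Big(\frac1n+\frac{\lambda^2}r\Big)P\|f\|^2
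 +\frac2r\,P\Big(\frac{\|f-f^\circ\|^2}{\Pi}\Big).
\end{equation}
\end{lemma}

The function $f^\circ$ is never computed. This is why a single subsample can
serve losses that were not specified during the scan.

\subsection{Approximating the score}

Define
$D_{\theta,\rho}(z)=\sup_{\|\theta'-\theta\|\le\rho}
\|\psi_{\theta'}(z)-\psi_\theta(z)\|$.

\begin{lemma}\label{lem:approx}
Let Conditions~\ref{c:mom}--\ref{c:align} hold.

(a) For some cellwise polynomial $f^\circ$, the residual
$\aleph=\psi_{\theta_t}-f^\circ$ satisfies
$P(\|\aleph\|^2/\Pi)\le C\delta^{2s}$. Almost surely,
$\|\aleph\|\le C\delta^sG\Pi$ if $s$ is an integer, and
$\|\aleph\|\le C\delta^{s-1/2}\Pi$ otherwise.

(b) For $\|\theta-\theta_t\|\le1/L$ and $\rho>0$, we have
$PD_{\theta,\rho}\le C\rho$ and
$P(D_{\theta,\rho}^2/\Pi)\le C\rho^{\min(2,2s)}$.
\end{lemma}

\section{The procedure and its asymptotic properties}\label{sec:procedure}

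The following algorithm collects these steps.

\begin{algo}[Aligned multi-resolution subsampling]\label{alg}\leavevmode
\begin{enumerate}
\item \textbf{Input.} The degree $m$ and numbers $k,J,r,\eps$ satisfying
\eqref{eq:design}.
\item \textbf{Pilot information.} Let $u$ be the direction of the slope fitted
on a separate pilot sample. For a pilot of size $r_0$ the natural choice is
$\eps=\max(r_0^{-1/2},1/k)$. Without a pilot, take any $u$ and $\eps=1$.
\item \textbf{Scan.} For $i=1,\ldots,n$, draw $\xi_i$ and store $Z_i$ if
$\xi_i>0$. If $\Pi(Z_i)>n/r$, store $Z_i$ with $\omega_i=1$. Otherwise add it
to the open stratum of its block and cell, apply \eqref{eq:reduce} if
necessary, and close the stratum if its total of $\Pi$ exceeds $n/r$.
\item \textbf{Estimation.} Given a loss $\phi$ and $\lambda\in[0,\delta^s]$,
return a minimizer $\tilde\theta$ of the convex function
$\tilde R(\theta)=n^{-1}\sum_iw_i\phi(Z_i^\T\theta)$.
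\end{enumerate}
\end{algo}

For fixed $d$ and $m$, the scan takes $O(n)$ arithmetic operations and $O(r)$
expected memory. Put
\[
 a_n=\big(1/n+\delta^{2s}/r\big)^{1/2}.
\]
For $J=1$ and $k=r$ this has the order \eqref{eq:rate}.

\begin{theorem}[Error bound]\label{thm:rate}
Let Conditions~\ref{c:mom}--\ref{c:align} hold and let
$0\le\lambda\le\delta^s$. For each $\eta>0$ there is $C_\eta$, depending only
on $\eta,L,m,d$, with the following property. If $r\ge C_\eta$, then with
probability at least $1-\eta$ the function $\tilde R$ has a minimizer, and
every minimizer satisfies
\[
 \|\tilde\theta-\theta_t\|\le C_\eta a_n .
\]
For $\lambda=0$ the same holds after the weighted subsample has been encoded in
$C_\eta r\log r$ bits, by a rule that does not involve $\phi$.
\end{theorem}

Theorem~\ref{thm:rate} concerns one loss at a time. The next result allows the
loss to be selected after inspecting the subsample.

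\begin{theorem}[All losses at once]\label{thm:uniform}
Fix $P$, let $\lambda=0$, and let $\Phi$ be the set of all losses for which
Conditions~\ref{c:mom}--\ref{c:align} hold with $s=1/2$. For each $\eta>0$
there is $C_\eta$, depending only on $\eta,L,m,d$, such that for $n\ge2$ and
$r\ge C_\eta\log n$, with probability at least $1-\eta$,
\[
 \sup_{\phi\in\Phi}\|\tilde\theta(\phi)-\theta_t(\phi)\|
 \le C_\eta\Big\{\frac1{\sqrt n}+\Big(\frac{\delta\log n}r\Big)^{1/2}
 +\frac{\log n}r\Big\}.
\]
\end{theorem}

We turn to the limit distribution. Write
$\tilde\Psi(\theta)=\tilde P\psi_\theta=\sum_{j=1}^JS_j(\theta)$, where $S_j$
is the contribution of block $j$. Let
\[
 \Omega=\var\{\tilde\Psi(\theta_t)\mid u\},\qquad V=H^{-1}\Omega H^{-\T},\qquad
 \hat V=\hat H^{-1}\Big\{\sum_{j=1}^JS_j(\tilde\theta)S_j(\tilde\theta)^\T\Big\}
 \hat H^{-\T}.
\]
Here the $l$th column of $\hat H$ is
$r^{1/4}\tilde\Psi(\tilde\theta+r^{-1/4}e_l)$, and $e_l$ is the $l$th
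coordinate vector. The matrix $\hat V$ uses only the stored records and needs
no second derivative of $\phi$. Our main result is as follows.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Let $P$ and $\phi$ be fixed and satisfy Conditions~\ref{c:mom}--\ref{c:smooth}
and~\ref{c:clt}. Let $u$ be independent of $\fn$ and of the sampling
randomization, with $\|\beta_t-(u^\T\beta_t)u\|=O_P(\eps)$. Let $n\to\infty$
subject to \eqref{eq:design}.

(a) If $0\le\lambda\le\delta^s$ and $n\delta^{2s}/r\to0$, then
$\sqrt n(\tilde\theta-\hat\theta)\to0$ in probability, and
\[
 \sqrt n(\tilde\theta-\theta_t)\to N(0,H^{-1}\Sigma H^{-\T})
 \quad\text{in distribution.}
\]

(b) If $J\to\infty$ and $\lambda=c_0\delta^s$ for a fixed $c_0\in(0,1]$, then
$\|V\|=O_P(a_n^2)$, $\|V^{-1}\|=O(a_n^{-2})$, and
\[
 V^{-1/2}(\tilde\theta-\theta_t)\to N(0,I_d),\qquad
 \hat V^{-1/2}(\tilde\theta-\theta_t)\to N(0,I_d)
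 \quad\text{in distribution.}
\]
\end{theorem}

By Proposition~\ref{prop:source}, this applies with $s=2$ whenever Theorem~3 of
\citet{CDY24} does. For $k\ge r_0^{1/2}$ the variance in part (b) is then of
order
\[
 \frac1n+\frac1{r\,r_0^2}\Big(\frac{r_0^{1/2}}k\Big)^{4/p},
\]
and any $k\le r/J$ is allowed, however slowly $J$ grows. Table~\ref{tab} lists
the subsampling error for several losses. Part (a) applies as soon as the
relevant entry is $o(n^{-1/2})$.

\begin{table}[ht]
\centering
\caption{The subsampling error $\delta^s/\sqrt r$ for $m=2$, $J=1$ and $k=r$.
The first two rows require the density bound in Condition~\ref{c:smooth}(b).}
\label{tab}
\begin{tabular}{llll}
\toprule
Loss & $s$ & $\eps=r^{-1/2}$ & $\eps=1$ (no pilot)\\
\midrule
Any loss, for example hinge & $1/2$ & $r^{-3/4-1/(4p)}$ & $r^{-1/2-1/(2p)}$\\
DWD & $3/2$ & $r^{-5/4-3/(4p)}$ & $r^{-1/2-3/(2p)}$\\
As in Proposition~\ref{prop:source} & $2$ & $r^{-3/2-1/p}$ & $r^{-1/2-2/p}$\\
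\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The Poisson component has a single purpose. For a very smooth loss the weights
$\omega_i$ may be far more accurate than $a_n$ in some directions, and we do
not claim a normal limit at that finer scale. Taking $\lambda=c_0\delta^s$
keeps all eigenvalues of $V$ of order $a_n^2$. For point estimation, and in
part (a), one may take $\lambda=0$.
\end{remark}

\section{A lower bound for arbitrary summaries}\label{sec:lower}

A \emph{$B$-bit procedure} first maps $\fn$ to a string in $\{0,1\}^B$. Given a
loss $\phi$, it then computes an estimate $\check\theta(\phi)$ from the string
and $\phi$. Both stages may use a common random seed, and neither is restricted
in time, working memory or number of passes. Let $\mathcal C(s,\eps,L)$ be the
class of pairs $(P,\phi)$ that satisfy Conditions~\ref{c:mom}--\ref{c:align}
with $u=e_1$. The pilot is thus represented by a line known to both stages.

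\begin{theorem}\label{thm:lower}
Fix $p\ge1$, $m\ge1$ and $s\in\{1/2,1,\ldots,m\}$. There are constants $L$ and
$c>0$ such that, for all $n,B\ge1$ and $1/B\le\eps\le1$, every $B$-bit
procedure satisfies
\[
 \sup_{(P,\phi)\in\mathcal C(s,\eps,L)}
 \pr\Big\{\|\check\theta(\phi)-\theta_t\|\ge
 c\,B^{-1/2}\big(\eps^{p-1}/B\big)^{s/p}\Big\}\ge\frac13 .
\]
\end{theorem}

Theorem~\ref{thm:rate} is uniform over this class. Hence the exponents of both
$r$ and $\eps$ in the second term of \eqref{eq:rate} are sharp. In particular,
among summaries with $B\ge1/\eps$, a worst-case error of order $n^{-1/2}$
requires at least a constant multiple of
$(n^p\eps^{2s(p-1)})^{1/(p+2s)}$ bits. When this number is at least $1/\eps$,
Algorithm~\ref{alg} attains that error with the same order of records.

\section{Concluding remarks}

Aligning the partition with the pilot and matching moments within each cell
gives a faster normal limit than is known for MROSS, and lets the loss be
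chosen after the scan. For this task no other summary is smaller in the worst
case by more than a logarithmic factor.

The results have several limits. The dimension is fixed, and the constants grow
with it. In particular a reduction costs up to $O(d_g^3)$ operations, which
exceeds the cost per record of MROSS. We have not studied finite-sample
performance numerically. Losses that are not Lipschitz, such as the squared
hinge loss, are not covered. Theorem~\ref{thm:lower} is a statement about a
class of losses, and it places no restriction on a method designed for one
known loss. We leave open whether the logarithmic factor can be removed, and
what the sharp analogue of Theorem~\ref{thm:uniform} is for $s>1/2$.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Proof of Proposition~\ref{prop:source}}

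We use the following parts of the cited conditions. The functions $\phi$ and
$\dot\phi$ are Lipschitz with constants $L_0$ and $L_1$. On a ball of radius
$\upsilon$ about the interior minimizer $\theta_t$, the map
$\theta\mapsto\ddot\phi(Z^\T\theta)$ is almost surely Lipschitz with a constant
$L_2(Z)$ satisfying $\E L_2^4<\infty$. The matrices
$\E\{\ddot\phi(Z^\T\theta)ZZ^\T\}$ and $P(\psi_\theta\psi_\theta^\T)$ are
uniformly positive definite near $\theta_t$.

For $m=2$ we have $q=4$, which gives Condition~\ref{c:mom}. Dominated
convergence gives $\Psi(\theta_t)=0$ and Condition~\ref{c:clt}.
Condition~\ref{c:curv} follows from
$v^\T\Psi(\theta_t+v)=\int_0^1\E\{\ddot\phi(Z^\T(\theta_t+xv))(Z^\T v)^2\}dx$.

Let $Q_\tau(t)=\dot\phi(\tau)+\ddot\phi(\tau)(t-\tau)$, with
$\ddot\phi(\tau)=0$ where the derivative does not exist, and put
$t=Z^\T\theta_t$. Moving $\theta$ along $Z$ shows that $\ddot\phi$ is
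$L_2/\|Z\|$-Lipschitz within distance $\upsilon\|Z\|$ of $t$. For $\tau$ in
this range, $|\dot\phi(t)-Q_\tau(t)|\le L_2(t-\tau)^2/\|Z\|$. For other $\tau$
the remainder is at most $2L_1|t-\tau|\le2L_1(t-\tau)^2/(\upsilon\|Z\|)$. So we
may take $G=(L_2+2L_1/\upsilon)/\|Z\|$, and
$P(G^2\Pi)=\E\{(L_2+2L_1/\upsilon)^2\|Z\|^2\}<\infty$. Finally, the distance
from $\beta_t$ to the line $\R u$ is at most its distance to the pilot slope.
\qed

\section{Proof of Lemma~\ref{lem:var}}

Each closed stratum and each record kept outright accounts for more than $n/r$
of $\sum_i\Pi(Z_i)$. Their expected number is therefore at most $Lr$. At most
$2^dJk\le2^dr$ strata are never closed. Each stratum keeps at most $d_g$
records, and the Poisson subsample has expected size $r$. This proves the first
claim.

The strata are determined by $\fn$. Given $\fn$, the weights of different
strata are independent and $\E(\omega_i\mid\fn)=1$. Each stratum $\mathcal A$
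satisfies
\begin{equation}\label{eq:balance}
 \sum_{i\in\mathcal A}(\omega_i-1)f^\circ(Z_i)=0,\qquad
 \sum_{i\in\mathcal A}\omega_i\Pi(Z_i)=\sum_{i\in\mathcal A}\Pi(Z_i)\le\frac{2n}r .
\end{equation}
Put $\Delta_{\mathcal A}(f)=n^{-1}\sum_{i\in\mathcal A}(\omega_i-1)f(Z_i)$. By
the Cauchy--Schwarz inequality,
\[
 \Big\|\sum_{i\in\mathcal A}\omega_if(Z_i)\Big\|^2
 \le\frac{2n}r\sum_{i\in\mathcal A}\omega_i\frac{\|f(Z_i)\|^2}{\Pi(Z_i)} .
\]
Taking conditional expectations gives the first of the following bounds, and
\eqref{eq:balance} gives the second:
\begin{equation}\label{eq:stratum}
 \E\big(\|\Delta_{\mathcal A}(f)\|^2\mid\fn\big)\le
 \frac2{rn}\sum_{i\in\mathcal A}\frac{\|f(Z_i)\|^2}{\Pi(Z_i)},\qquad
 \|\Delta_{\mathcal A}(f)\|\le\frac4r\max_{i\in\mathcal A}
 \frac{\|f(Z_i)\|}{\Pi(Z_i)} .
\end{equation}
By \eqref{eq:balance} again,
\begin{equation}\label{eq:decomp}
 \tilde Pf=\frac1n\sum_{i=1}^n(1-\lambda+\lambda\xi_i)f(Z_i)
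 +(1-\lambda)\sum_{\mathcal A}\Delta_{\mathcal A}(f-f^\circ).
\end{equation}
The second term has mean zero given $\fn$ and the $\xi_i$, so the two terms are
uncorrelated. The first is an average of independent terms with mean $Pf$, and
$\E(1-\lambda+\lambda\xi_i)^2=1+\lambda^2(n/r-1)$. Summing \eqref{eq:stratum}
over the strata now gives \eqref{eq:var}. \qed

\section{Proof of Lemma~\ref{lem:approx}}

In the coordinates $x_j=u_j^\T x$, a cell is a label together with a product of
intervals. Let $\bar x_j$ be the point nearest to zero in the closure of the
$j$th interval, and let $\bar z$ have the label of the cell and coordinates
$\bar x_j$. For $z$ in the cell, $\bar x_j$ lies between $0$ and $x_j$, so
\[
 |x_j-\bar x_j|(1+|x_j|)^{-3/2}\le|T(x_j)-T(\bar x_j)|\le4/N_j .
\]
Since $|u_1^\T\beta_t|\le L$ and $|u_j^\T\beta_t|\le L\eps$ for $j\ge2$,
\begin{equation}\label{eq:width}
 |(z-\bar z)^\T\theta_t|\le C\delta\|z\|^{3/2},\qquad\|z-\bar z\|\le\|z\|.
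\end{equation}
Under Condition~\ref{c:smooth}(b) we also have, for $b'\ge0$, $b+b'<q$ and
$\|\theta-\theta_t\|\le1/L$,
\begin{equation}\label{eq:slab}
 \sup_\tau\E\big\{\|Z\|^b\,\I(|Z^\T\theta-\tau|\le\rho\|Z\|^{b'})\big\}
 \le C_{b,b'}\,\rho .
\end{equation}
Indeed, the shell $2^j\le\|Z\|<2^{j+1}$ contributes at most
$2^{j(b-q)}\cdot2L\rho\,2^{(j+1)b'}$, and these terms are summable over
$j\ge0$.

(a) Take $f^\circ(z)=Q_{\bar z^\T\theta_t}(z^\T\theta_t)z$. For integer $s$
this is a cellwise polynomial, and \eqref{eq:width} gives
$\|\aleph\|\le C\delta^sG\|z\|^{1+3s/2}\le C\delta^sG\Pi$. Both claims follow.

For $s=l+1/2$, let $Q_\tau$ be the Taylor polynomial of $\dot\phi$ at $\tau$ of
degree $l\le m-1$. Let $\nu$ be the total variation measure of the $l$th
derivative of $\dot\phi$, so that $\nu(\R)\le L$. Taylor's formula gives
$|\dot\phi(t)-Q_\tau(t)|\le|t-\tau|^l\nu([t\wedge\tau,t\vee\tau])$. Hence
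\[
 \|\aleph(z)\|\le C\delta^l\|z\|^{1+3l/2}\,
 \nu\{\tau:|z^\T\theta_t-\tau|\le C\delta\|z\|^{3/2}\},
\]
which implies the pointwise bound. Now square, divide by $\Pi$, bound one
factor $\nu\{\cdot\}$ by $L$, and apply Fubini's theorem and \eqref{eq:slab}
with $b=2+3l-q$ and $b'=3/2$. This is allowed because $b+b'\le q-3/2$. The
result is $C\delta^{2l+1}=C\delta^{2s}$.

(b) If $s\ge1$, then $D_{\theta,\rho}\le L\rho\|z\|^2$, and the claims follow
from $q>2$. If $s=1/2$, then
$D_{\theta,\rho}\le\|z\|\,\nu\{\tau:|z^\T\theta-\tau|\le\rho\|z\|\}$. Thus
\eqref{eq:slab} with $b=b'=1$ gives $PD_{\theta,\rho}\le C\rho$, and
$D_{\theta,\rho}\le L\Pi$ gives the second bound. \qed

\section{Proof of Theorem~\ref{thm:rate}}

By Lemma~\ref{lem:approx}(b), $\|\Psi(\theta_t+v)\|\le C_1\|v\|$ for some
constant $C_1$. Let $\mathcal N$ be a finite $1/(4LC_1)$-net of the unit
sphere, and let $0<\rho\le1/L$. Consider the event
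\begin{equation}\label{eq:good}
 \|\tilde\Psi(\theta)-\Psi(\theta)\|\le\rho/(4L)
 \quad\text{for all }\theta\in\theta_t+\rho\mathcal N .
\end{equation}
Given a unit vector $v'$, choose a nearest $v\in\mathcal N$ and put
$\theta=\theta_t+\rho v$. On \eqref{eq:good}, Condition~\ref{c:curv} gives
$v'^\T\tilde\Psi(\theta)\ge\rho/(2L)$, while
$v^\T\tilde\Psi(\theta)\le(C_1+1)\rho$. The weights are nonnegative, so
$\tilde\Psi(\theta)$ is a subgradient of $\tilde R$. With $C_2=2L(C_1+2)$ we
obtain
\begin{equation}\label{eq:gap}
 \tilde R(\theta_t+C_2\rho v')-\tilde R(\theta)
 \ge\rho\,\tilde\Psi(\theta)^\T(C_2v'-v)\ge\rho^2 .
\end{equation}
Thus the minimum of $\tilde R$ on the sphere of radius $C_2\rho$ about
$\theta_t$ exceeds an interior value by at least $\rho^2$. By convexity,
minimizers exist and all lie inside this sphere.

Lemmas~\ref{lem:var} and~\ref{lem:approx} give, at each net point,
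\[
 \E\|\tilde\Psi(\theta)-\Psi(\theta)\|^2\le C\{a_n^2+\rho^{\min(2,2s)}/r\}.
\]
Moreover,
\begin{equation}\label{eq:ra}
 ra_n\ge(r\delta)^{1/2}\ge J^{1/2}\qquad\text{if }s=1/2.
\end{equation}
Take $\rho=ta_n$ with $t\ge1$. By Chebyshev's inequality, \eqref{eq:good} fails
with probability at most $C(1/t+1/r)$. Choose $t$ large, and then $r$ large.
Since $a_n^2\le2/r$, this also ensures $\rho\le1/L$. The first claim follows.

For the encoding let $K=2m+2$. Delete the records with $\|Z_i\|>r^K$. Round the
coordinates of the remaining $W_i$, and the numbers $\omega_i/n\in[0,1]$, down
to multiples of $r^{-3K}$. Each record now needs $O(\log r)$ bits, and
Lemma~\ref{lem:var} with Markov's inequality bounds the number of records.
Replace $\phi$ by $\phi-\phi(0)$, which changes no minimizer. The largest
change in the objective on the ball of radius $C_2\rho$ then has expectation at
most
\[
 C\big[\E\{\|Z\|\I(\|Z\|>r^K)\}+r^{-3K}+r\cdot r^{-3K}r^K\big]\le Cr^{-K}.
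\]
Since $\rho^2\ge r^{-2m-1}$, this change is at most $\rho^2/3$ outside an event
of probability $C/r$. The rounded objective is convex, so \eqref{eq:gap}
confines its minimizers to the same ball. \qed

\section{Proof of Theorem~\ref{thm:uniform}}

Let $b_n$ be the expression in braces in the theorem, and let $\rho=tb_n$ with
$t\ge1$. For fixed $t$, we have $\rho\le1/L$ once $r/\log n$ is large enough.
Let $\Theta$ be the set of points within distance $\rho$ of some
$\theta_t(\phi)$, $\phi\in\Phi$. Each $\phi\in\Phi$ satisfies
$\dot\phi(x)=-\nu((x,\infty))$ for a measure $\nu$ of mass at most $L$. Hence
$\psi_\theta=-\int f_{\theta,\tau}\,\nu(d\tau)$, where
$f_{\theta,\tau}(z)=z\,\I(z^\T\theta<\tau)$.

We use two standard facts about a class of sets $A$ of bounded VC dimension.
First, $\E\sup_A|(P_n-P)(f\I_A)|\le C(Pf^2/n)^{1/2}$ for any fixed $f$
\citep[Theorem~2.14.1]{VW96}. Second, with probability at least $1-1/n$, all
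$A$ satisfy $P_nA\le2PA+C\log n/n$ \citep[Theorem~5.1]{BBL05}. The first fact
gives $\E\sup_{\theta,\tau}\|(P_n-P)f_{\theta,\tau}\|\le Cn^{-1/2}$.

For $\theta\in\Theta$ take $f^\circ(z)=z\,\I(\bar z^\T\theta<\tau)$. By
\eqref{eq:width}, the function $\|f_{\theta,\tau}-f^\circ\|^2/\Pi$ is at most
the indicator of
\[
 A_{\theta,\tau}=\{z:|z^\T\theta-\tau|\le C(\delta+\rho)\|z\|^{3/2}\}.
\]
By \eqref{eq:slab}, $PA_{\theta,\tau}\le C(\delta+\rho)$. These sets are
intersections of two half-spaces in the variables $(z,\|z\|^{3/2})$, so the
second fact applies. Condition on a sample for which its conclusion holds. By
\eqref{eq:balance} and \eqref{eq:stratum}, $(\tilde P-P_n)f_{\theta,\tau}$ is a
sum of independent centered vectors of norm at most $4/r$, with total variance
at most $C(\delta+\rho+\log n/n)/r$. The functions $f_{\theta,\tau}$ have at
most $(n+1)^{d+1}$ distinct restrictions to the sample. Bernstein's inequality
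for each coordinate and a union bound give, with probability at least $1-1/n$,
\[
 \sup_{\theta\in\Theta,\,\tau}\|(\tilde P-P_n)f_{\theta,\tau}\|
 \le C\big[\{(\delta+\rho)\log n/r\}^{1/2}+\log n/r\big]\le C\sqrt t\,b_n .
\]
Therefore, with probability at least $1-\eta/2-2/n$,
$\|\tilde\Psi(\theta)-\Psi(\theta)\|\le C(\sqrt t+1/\eta)b_n$ for all
$\phi\in\Phi$ and $\theta\in\Theta$. For large $t$ this implies
\eqref{eq:good}, and hence \eqref{eq:gap}, for all $\phi\in\Phi$. Finally,
$2/n\le\eta/2$ if $C_\eta$ is large, because $n\ge r\ge C_\eta\log2$. \qed

\section{Proof of Theorem~\ref{thm:clt}}

It suffices to consider an arbitrary deterministic sequence of directions that
satisfies Condition~\ref{c:align} with a fixed constant. The conclusions are
then uniform over such directions, and the random case follows by conditioning
on $u$ and letting the constant grow. Write $a=a_n$ and $\psi=\psi_{\theta_t}$.

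\emph{Step 1: a Bahadur-type representation.}
In both parts $r\to\infty$, and $ra\to\infty$ if $s=1/2$. In part (b) this
follows from $r\ge J$ and \eqref{eq:ra}. In part (a) it follows from
$nr^{-2s-1}\le n\delta^{2s}/r\to0$. Since $D_{\theta,\rho}\le L\|z\|$ and
$PD_{\theta,\rho}\le C\rho$, we have $PD_{\theta_t,\rho}^2\to0$ as $\rho\to0$.
So \eqref{eq:var} with $f^\circ=0$ and Lemma~\ref{lem:approx}(b) give
\begin{equation}\label{eq:incr}
 \E\|(\tilde P-P)f\|^2=o(\rho^2)\quad
 \text{whenever }\|f\|\le D_{\theta_t,\rho}\text{ and }a\le\rho\to0 .
\end{equation}
Put $v^*=-a^{-1}H^{-1}\tilde\Psi(\theta_t)$ and
$\tilde v=(\tilde\theta-\theta_t)/a$. Both are $O_P(1)$, by the two lemmas and
Theorem~\ref{thm:rate}. By \eqref{eq:incr} and Condition~\ref{c:clt}, for each
fixed $v$,
\[
 a^{-1}\tilde\Psi(\theta_t+av)=H(v-v^*)+o_P(1).
\]
Because $\tilde\theta$ minimizes a convex function,
$\tilde\Psi(\theta_t+av)^\T(v-\tilde v)\ge0$ for all $v$. Fix $K\ge1$,
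$\eta\in(0,1)$ and a finite $\eta$-net of the ball of radius $K$. When $v^*$
and $\tilde v$ lie in this ball, take $v$ to be a net point nearest to their
midpoint. This gives
\[
 0\le-\tfrac14(\tilde v-v^*)^\T H(\tilde v-v^*)+CK\eta+o_P(1).
\]
Letting $\eta\to0$ and then $K\to\infty$, we conclude that
\begin{equation}\label{eq:bahadur}
 \tilde\theta-\theta_t=-H^{-1}\tilde\Psi(\theta_t)+o_P(a).
\end{equation}

\emph{Step 2: part (a).}
The proof of \eqref{eq:bahadur} used only two properties of the weights, namely
nonnegativity and \eqref{eq:var}. Both hold for unit weights, so
$\hat\theta-\theta_t=-H^{-1}P_n\psi+o_P(a)$. Here $a\sqrt n\to1$. By
\eqref{eq:stratum}, \eqref{eq:decomp} and Lemma~\ref{lem:approx}(a),
$\E\|(\tilde P-P_n)\psi\|^2\le C\delta^{2s}/r=o(1/n)$. The central limit
theorem for $P_n\psi$ completes part (a).

\emph{Step 3: the normal limit in part (b).}
By \eqref{eq:decomp} and the two lemmas,
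\begin{equation}\label{eq:Omega}
 \tfrac12c_0^2a^2\Sigma\preceq
 \Big(\frac{1-\lambda^2}n+\frac{\lambda^2}r\Big)\Sigma
 \preceq\Omega\preceq Ca^2I_d ,
\end{equation}
which proves the bounds on $V$. The vectors $S_j(\theta_t)$ are independent,
identically distributed and centered. Put $\varrho=aJ^{-1/4}$ and
\[
 \psi'=\psi\,\I(\|\psi\|\le J^{1/4}),\qquad
 \aleph'=\aleph\,\I(\|\aleph\|\le\varrho r\Pi).
\]
Define $S_j'$ as the contribution of block $j$ to \eqref{eq:decomp}, with
$\psi'$ in the first term and $\aleph'$ in the second, minus its mean.

Clearly $P\|\psi-\psi'\|^2\to0$. We claim that
$P(\|\aleph-\aleph'\|^2/\Pi)=o(\delta^{2s})$. Note that
$\varrho r\ge\delta^sr^{1/2}J^{-1/4}\ge\delta^{s-1/2}J^{1/4}$, since
$r\delta\ge J$. If $s$ is not an integer, Lemma~\ref{lem:approx}(a) shows that
$\aleph'=\aleph$ eventually. If $s$ is an integer, the expression is at most
$C\delta^{2s}P\{G^2\Pi\,\I(CG>J^{1/4})\}$, and the claim follows by dominated
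convergence. Hence, by \eqref{eq:stratum},
\begin{equation}\label{eq:trunc}
 \sum_j\E\|S_j(\theta_t)-S_j'\|^2=o(a^2).
\end{equation}

A sum of independent centered vectors of norm at most $4\varrho$ and total
variance at most $U$ has fourth moment at most $C(U^2+\varrho^2U)$. The first
term of $S_j'$ is such a sum with $U=Ca^2/J$, because
$J^{1/4}(1/n+\lambda/r)\le2\varrho$. By \eqref{eq:stratum}, the second term is
such a sum given $\fn$, with
\[
 U=\frac2{rn}\sum_{i\text{ in block }j}
 \frac{\|\aleph'(Z_i)\|^2}{\Pi(Z_i)}\,\I\{\Pi(Z_i)\le n/r\}.
\]
The summands of this $U$ are independent and at most $2\varrho^2$, and
$\E U\le Ca^2/J$. Thus $\E U^2\le(\E U)^2+2\varrho^2\E U$. Altogether,
\begin{equation}\label{eq:fourth}
 \sum_j\E\|S_j'\|^4\le C(a^4/J+\varrho^2a^2)=o(a^4).
\end{equation}
By \eqref{eq:Omega}--\eqref{eq:fourth} and Lyapunov's theorem,
$\Omega^{-1/2}\tilde\Psi(\theta_t)\to N(0,I_d)$. The matrix
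$V^{-1/2}H^{-1}\Omega^{1/2}$ is orthogonal, so \eqref{eq:bahadur} gives the
first limit in part (b).

\emph{Step 4: studentization.}
By \eqref{eq:trunc}, \eqref{eq:fourth} and Chebyshev's inequality,
$\sum_jS_j(\theta_t)S_j(\theta_t)^\T=\Omega+o_P(a^2)$. Fix $K\ge1$ and work on
the event $\|\tilde\theta-\theta_t\|\le Ka$. There
$\|S_j(\tilde\theta)-S_j(\theta_t)\|\le U_j$, where $U_j$ is the contribution
of block $j$ to $\tilde PD_{\theta_t,Ka}$. By \eqref{eq:incr},
\[
 \sum_j\E U_j^2=(PD_{\theta_t,Ka})^2/J+\var(\tilde PD_{\theta_t,Ka})=o(a^2).
\]
So the middle factor of $\hat V$ is $\Omega+o_P(a^2)$. Next let $h=r^{-1/4}$,
so that $a=o(h)$. By \eqref{eq:incr},
$\tilde\Psi(\theta_t+he_l)=hHe_l+o_P(h)$. On the same event,
\[
 \|\tilde\Psi(\tilde\theta+he_l)-\tilde\Psi(\theta_t+he_l)\|
 \le\tilde PD_{\theta_t+he_l,Ka}=O_P(a).
\]
As $K$ is arbitrary, $\hat H\to H$ in probability and $\hat V=V+o_P(a^2)$.
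Together with \eqref{eq:Omega}, this proves the second limit. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We hide many ridge functions in the law of the label. For each of them we build
a loss whose minimizer points along that ridge and whose intercept reveals the
corresponding coefficient. The ridge functions are modeled on ridgelets
\citep{Candes99}. The use of \v{S}id\'ak's inequality to keep a Gaussian sum
bounded follows \citet{Gluskin89}.

The \emph{spectrum} of a function is the support of its Fourier transform. We
use three standard facts.
\begin{itemize}
\item[(F1)] For countably many centered jointly Gaussian variables $U_l$,
$\pr(|U_l|\le\Lambda\text{ for all }l)\ge\prod_l\pr(|U_l|\le\Lambda)$
\citep{Sidak67}.
\item[(F2)] Let $h$ be a real Schwartz function on $\R^p$ with spectrum in
$\prod_l[-b_l,b_l]$, and let $\mathcal L=\prod_l\{\pi/(2b_l)\}\mathbb Z$. Then
$\sum_{x\in\mathcal L}h(x)^2=\|h\|_2^2\prod_l(2b_l/\pi)$ and
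$\|h\|_\infty\le C_p\sup_{\mathcal L}|h|$, where $C_p\ge1$ depends only on $p$.
Both follow from Poisson summation, the second with a smooth cutoff that equals
one on the box and vanishes outside its double.
\item[(F3)] Let $U_1,\ldots,U_K$ be centered $\sigma$-Lipschitz functions of a
standard Gaussian vector. Then $\E e^{tU_l}\le e^{t^2\sigma^2/2}$, so Jensen's
inequality gives
$\E(\max_lU_l\mid\mathcal E)\le\sigma\{2\log(K/\pr(\mathcal E))\}^{1/2}$ for
every event $\mathcal E$ of positive probability.
\end{itemize}
In this proof $c$ and $C$ depend only on $p,m,s$. A small constant $\eta$ and
large constants $\Lambda$ and $C_*$ will be chosen in this order.

\emph{Step 1: a model whose minimizer can be moved by the loss.}
Let $\kappa$ be a strictly positive even Schwartz density with spectrum in
$[-1,1]$. To obtain one, square a nonzero real even Schwartz function with
spectrum in $[-1/2,1/2]$, convolve with a Gaussian density and normalize.
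Define a loss $\phi_0$ by
\[
 \ddot\phi_0=\kappa*(1+t^2)^{-2},\qquad\dot\phi_0(\infty)=\phi_0(\infty)=0 .
\]
Then $\ddot\phi_0\ge c(1+t^2)^{-2}$, all derivatives of $\dot\phi_0$ are
$O\{(1+t^2)^{-2}\}$, and $\dot\phi_0$ is bounded with spectrum in $[-1,1]$.

Let $I$ be uniform on $\{1,\ldots,p\}$. Let $W'$ be the vector
$(I,\I(I=2),\ldots,\I(I=p))^\T$ plus independent noise with density $\kappa$ in
each coordinate. The function $t\mapsto\E\phi_0(tW_1')$ has negative derivative
at zero and tends to infinity as $t\to\infty$, so it has a minimizer $t_0>0$.
Put $W_1=t_0W_1'$, and for $l\ge2$ put $W_l=W_l'-c_l$, with $c_l$ chosen so
that $\E\{\dot\phi_0(W_1)W_l\}=0$. Then
\begin{equation}\label{eq:base}
 \E\{\dot\phi_0(W_1)W\}=0 .
\end{equation}
The density $f_0$ of $W$ is a positive Schwartz function with spectrum in a
ball of some radius $A\ge1$ about the origin. The components of
$\mu(t)=\E(W\mid W_1=t)$ are $t$ and
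\[
 \kappa(t/t_0-l)\Big/\sum_{i=1}^p\kappa(t/t_0-i)-c_l,\qquad l=2,\ldots,p .
\]
They are linearly independent. Indeed, only the first is unbounded, distinct
translates of $\kappa$ are linearly independent, and $\kappa(t/t_0-1)$ occurs
in the denominator but in no numerator.

Let $f_1$ be the density of $W_1$ and put $b=\mu f_1$. This function is
obtained by integrating $xf_0(x)$ over $x_2,\ldots,x_p$, so it is Schwartz with
spectrum in $[-A,A]$. The matrix $K(\beta)=\E\{Wb(\beta^\T W)^\T\}$ is
continuous in $\beta$, and $K(e_1)=\int\mu\mu^\T f_1^2$ is positive definite.
For small $\eta$, therefore,
\begin{equation}\label{eq:steer}
 \|K(\beta)^{-1}\|\le C\qquad\text{when }\|\beta-e_1\|\le\eta .
\end{equation}

\emph{Step 2: ridge functions.}
Let $C_*\ge2A$, and let $N$ be the least power of two with
$N\ge C_*(B/\eps^{p-1})^{1/p}$. Then $N\ge2A$ and $N\eps\ge1$. Put
$N'=\lceil\eta\eps N/(3A\sqrt p)\rceil$ and $M=N(N')^{p-1}$, so that
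\begin{equation}\label{eq:M}
 c\,\eta^{p-1}C_*^pB\le M\le C\,C_*^pB .
\end{equation}
For $v\in\{0,\ldots,N'-1\}^{p-1}$ let $\beta_v=(1,3Av^\T/N)^\T$. Then
$\|\beta_v-e_1\|\le\eta\eps$. The function $\varsigma(t)=\kappa(t)\cos4t$ has
spectrum in $\{3\le|t|\le5\}$. Let $O$ be the $N\times N$ identity matrix if
$s$ is not an integer, and $N^{-1/2}$ times a Hadamard matrix otherwise. For
the $M$ indices $j=(v,i)$, $1\le i\le N$, define
\[
 \zeta_i(t)=N^{1/2-s}\sum_{l=1}^NO_{il}\,\varsigma(Nt-l),\qquad
 h_j(x)=N^sf_0(x)\,\zeta_i(\beta_v^\T x).
\]
The spectrum of $h_j$ lies within distance $A$ of
$\{t\beta_v:3N\le|t|\le5N\}$. These neighborhoods are disjoint for different
$v$. For if $\|t\beta_v-t'\beta_{v'}\|\le2A$, then $|t-t'|\le2A$ and so
$|t|\,\|\beta_v-\beta_{v'}\|\le6A$, whereas this quantity is at least $9A$ for
$v\ne v'$. All the spectra lie in the box
$[-6N,6N]\times[-15AN',15AN']^{p-1}$, whose volume is at most $CM$.

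Let $\Gamma$ be the Gram matrix of the $h_j$ in $L_2(\R^p)$. We claim that
\begin{equation}\label{eq:gram}
 \|\Gamma\|\le C,\qquad\tr\,\Gamma\ge cM,\qquad\sup_x\sum_jh_j(x)^2\le CM .
\end{equation}
These three quantities do not depend on the orthogonal matrix $O$, so take $O$
to be the identity. The last bound follows from
$\sup_t\sum_l|\varsigma(t-l)|\le C$. The matrix $\Gamma$ is block diagonal in
$v$, and for $y\in\R^N$,
\[
 \Big\|\sum_ly_lh_{(v,l)}\Big\|_2^2
 =\int\Big\{\sum_ly_l\varsigma(t-l)\Big\}^2\varpi_v(t/N)\,dt ,
\]
where $\varpi_v$ is the density of the image of $f_0^2\,dx$ under
$x\mapsto\beta_v^\T x$. We have $\varpi_v\le C$ everywhere and $\varpi_v\ge c$
on $[0,2]$. The Cauchy--Schwarz inequality bounds the integral by $C\|y\|^2$,
and for a coordinate vector $y$ the integral is at least $c$. This proves
\eqref{eq:gram}.

\emph{Step 3: the losses.}
Choose $C_0$ with $|\varsigma'|\le C_0\ddot\phi_0$. For $j=(v,i)$ define
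$\phi_j$ by $\phi_j(\infty)=0$ and
\begin{equation}\label{eq:loss}
 \dot\phi_j(t)=\dot\phi_0(t)
 +\eta\big\{\zeta_i(t)+\I(s=1/2)\,C_0\dot\phi_0(Nt-i)\big\}+x_j^\T b(t),
\end{equation}
where $x_j\in\R^p$ solves the linear system
\begin{equation}\label{eq:slopezero}
 \E\{\dot\phi_j(\beta_v^\T W)W\}=0 .
\end{equation}
The term in braces in \eqref{eq:loss} is bounded by $C$. So \eqref{eq:base} and
\eqref{eq:steer} show that $x_j$ exists and $\|x_j\|\le C\eta$. If $s=1/2$, the
term in braces is nondecreasing. If $s\ge1$, its derivative is bounded in
absolute value by $\sum_{l=1}^N|\varsigma'(Nt-l)|\le C(1+t^2)^{-2}$. For small
$\eta$ it follows that $\ddot\phi_j\ge\ddot\phi_0/2$. Also $|\dot\phi_j|\le C$,
and $\dot\phi_j$ vanishes and is integrable at $+\infty$. Hence $\phi_j$ is a
loss, and $\dot\phi_j$ is $C$-Lipschitz if $s\ge1$.

For integer $s$, the $s$th derivative of $\dot\phi_j$ is bounded by $C$. For
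$s=l+1/2$ we have $\zeta_i^{(l)}(t)=\varsigma^{(l)}(Nt-i)$, so the $l$th
derivative of $\dot\phi_j$ has total variation at most $C$.

\emph{Step 4: the distributions.}
Let $\chi\sim N(0,I_M)$, $\ell=\Gamma\chi$ and
$F_\chi=M^{-1/2}\sum_j\chi_jh_j$. Let $\mathcal L$ be the lattice in (F2) for
the box of Step~2, and let $\mathcal E$ be the event that
$\max_j|\ell_j|\le\Lambda$ and $\sup_{\mathcal L}|F_\chi|\le\Lambda$. By
\eqref{eq:gram} and (F2), each Gaussian variable in this event has variance at
most $C$, and the variances sum to at most $CM$. For large $\Lambda$, (F1) and
Chebyshev's inequality give
\begin{equation}\label{eq:E}
 \pr(\mathcal E)\ge\exp(-CM/\Lambda^2).
\end{equation}
For $\chi\in\mathcal E$ put $F=F_\chi/(2C_p\Lambda)$, so that
$\|F\|_\infty\le1/2$. Let $P_\chi$ be the law under which $(Y,W)$ has density
\[
 \tfrac12f_0(x)\{1+yF(x)\}.
\]
The marginal density of $W$ is still $f_0$. Consider the risk $R$ of the pair
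$(P_\chi,\phi_j)$. By \eqref{eq:slopezero}, its gradient at
$\theta^\circ=(0,\beta_v^\T)^\T$ is $(\gamma_j,0^\T)^\T$, where
$\gamma_j=\int\dot\phi_j(\beta_v^\T x)f_0(x)F(x)\,dx$.

The first coordinate of any point in the spectrum of $F$ has absolute value at
least $3N-A$. For each term of \eqref{eq:loss} other than $\zeta_i$, evaluated
at $\beta_v^\T x$ and multiplied by $f_0(x)$, this absolute value is at most
$N+A<3N-A$. By Plancherel's identity these terms do not contribute, and
\begin{equation}\label{eq:gamma}
 \gamma_j=\frac{\eta}{2C_p\Lambda}N^{-s}M^{-1/2}\ell_j .
\end{equation}
In particular $|\gamma_j|\le\eta/N\le\eta\eps$, because $s\ge1/2$ and $M\ge N$.

Since $\ddot\phi_j\ge\ddot\phi_0/2$ and $1+yF\ge1/2$, the Hessian of $R$ is at
least $cI_d$ on $\{\|\theta\|\le3\}$. For small $\eta$, $R$ therefore has a
unique minimizer, and $\|\theta_t-\theta^\circ\|\le C\eta\eps\le1/4$. This
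gives Conditions~\ref{c:curv} and~\ref{c:align}. Condition~\ref{c:mom} holds
because $f_0$ is a Schwartz function. So does the density bound in
Condition~\ref{c:smooth}(b), as one sees by integrating first over $x_1$, whose
coefficient is at least $1/2$ when $\|\theta-\theta_t\|\le1/4$. With Step~3 we
conclude that $(P_\chi,\phi_j)\in\mathcal C(s,\eps,L)$ for some $L$ depending
only on $p,m,s$.

On the line $\beta=\beta_v$, the second derivative of $R$ in $\alpha$ is at
most $C\int\ddot\phi_j\le C$, because $\beta_v^\T W$ has a bounded density.
Convexity and one gradient step along this line give
\[
 R(\theta^\circ)+\gamma_j\alpha_t\le R(\theta_t)
 \le R(\theta^\circ)-c\gamma_j^2 .
\]
Combining this with \eqref{eq:gamma}, we obtain, whenever $\ell_j\ne0$,
\begin{equation}\label{eq:readout}
 -\sgn(\ell_j)\,\alpha_t\ge\rho_*|\ell_j|,\qquad
 \rho_*=c\,\eta\Lambda^{-1}N^{-s}M^{-1/2}.
\end{equation}

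\emph{Step 5: counting.}
The variance of $\ell_j$ is at least $\Gamma_{jj}^2$, so \eqref{eq:gram} gives
$\E\|\ell\|_1\ge c_1M$ for some $c_1>0$ depending only on $p,m,s$. Suppose a
$B$-bit procedure has error less than $c_1\rho_*/12$ with probability at least
$2/3$ for every pair in $\mathcal C(s,\eps,L)$. Draw $\chi$ conditionally on
$\mathcal E$, and draw the data from $P_\chi$. Let $\hat\sigma_j\in\{-1,1\}$ be
minus the sign of the intercept of $\check\theta(\phi_j)$, with $\sgn(0)=1$.

If $|\ell_j|\ge c_1/12$, then \eqref{eq:readout} shows that
$\hat\sigma_j=\sgn(\ell_j)$ with conditional probability at least $2/3$. In all
cases, therefore, $\E(\ell_j\hat\sigma_j\mid\chi)\ge|\ell_j|/3-c_1/6$. The
function $\|\Gamma\chi\|_1$ is $C\sqrt M$-Lipschitz in $\chi$. Applying (F3) to
$\E\|\ell\|_1-\|\ell\|_1$ and using \eqref{eq:E}, we get
\[
 \E(\ell^\T\hat\sigma\mid\mathcal E)\ge c_1M/6-CM/\Lambda .
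\]
On the other hand, given the seed, $\hat\sigma$ takes at most $2^B$ values. For
each value $\sigma$, the function $\sigma^\T\Gamma\chi$ is centered and
$C\sqrt M$-Lipschitz. So (F3) and \eqref{eq:E} also give
\[
 \E(\ell^\T\hat\sigma\mid\mathcal E)\le C\sqrt{MB}+CM/\Lambda .
\]
By \eqref{eq:M}, the last two displays contradict each other once $\Lambda$ and
then $C_*$ are large enough. Hence, for some pair in the class, the error is at
least $c_1\rho_*/12$ with probability greater than $1/3$. By \eqref{eq:M} and
the choice of $N$, this threshold is at least a constant multiple of
$B^{-1/2}(\eps^{p-1}/B)^{s/p}$. \qed

\end{document}
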